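\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\DeclareMathOperator{\pa}{par}
\DeclareMathOperator{\anc}{anc}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\lab}{lab}

\title{Distributed Alternating Path Exploration\\ with Few Messages per Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a matching $M$ of a bipartite $n$-node network, the alternating distances up to $\ell$ from a set of free nodes can be computed in $\ell$ rounds with $O(1)$ messages per edge. In general graphs, the randomized exploration of Ahmadi and Kuhn is equally fast, but sends up to $O(\ell)$ messages per edge. We ask how much an edge has to carry, and we show that the answer depends sharply on the time allowed. With $2\ell$ rounds, there is a \emph{deterministic} \CONGEST{} algorithm that sends $O(\log^2 n)$ messages per edge. With $\ell+\delta$ rounds, where $\delta+1$ is at most a small constant fraction of $\ell$ and long messages are allowed, $O(\frac{\ell}{\delta+1}\log^2 n)$ words per edge suffice, and $\Omega(\frac{\ell}{(\delta+1)\log n})$ words are necessary on some networks of size polynomial in $\ell$, even with randomization.

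As consequences, we obtain deterministic \CONGEST{} algorithms that verify a maximum matching in $O(|M|)$ rounds and compute one in $O(\mu\log\mu)$ rounds, where $\mu$ is its size. We also obtain a randomized $O(n\log^2 n)$-round algorithm for the lengths of the shortest odd and even paths between all pairs of nodes of an unweighted network.
\end{abstract}

\section{Introduction and Related Work}

A matching $M$ of a graph $G=(V,E)$ is maximum exactly if no alternating path joins two free (i.e., unmatched) nodes. Exploring a graph along alternating paths is therefore the basic step of most matching algorithms. In bipartite graphs this step is a breadth first search (BFS). In a network, a BFS has two useful properties: it is fast, and it uses every edge only a constant number of times. The second property allows many searches to run at once. Ahmadi and Kuhn~\cite{AK} showed that the first property survives in general graphs. This paper is about the second one.

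\para{Distributed alternating path exploration:}
The network is a connected graph $G$ with $n$ nodes and diameter $D$. The nodes have unique $O(\log n)$-bit IDs, know $n$, and communicate with their neighbors in synchronous rounds. They start at time $0$, and round $\tau$ ends at time $\tau$. A \emph{word} consists of $\Theta(\log n)$ bits, and in the \CONGEST{} model a message has $O(1)$ words. The \emph{load} of an algorithm is the largest number of words that cross a single edge in an execution. Every message counts as at least one word.

Let $S$ be a set of free nodes, which we call \emph{sources}. An \emph{$S$-path} is a simple alternating path that starts in $S$. We write $d_0(v)$ and $d_1(v)$ for the smallest even and the smallest odd length of an $S$-path to $v$, or $\infty$ if there is no such path. These two numbers are the \emph{distances} of $v$. In the \emph{radius-$\ell$ exploration problem}, every node has to output those of its distances that are at most $\ell$.

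In bipartite graphs, the problem is solved in $\ell$ rounds with load $O(1)$. In general graphs with a single free node, the distances are the reachabilities in the free node clustering of~\cite{AK}. That clustering is built in $\ell+O(1)$ rounds by sending randomized flows back along the odd cycles that the search closes. The flows of many cycles can cross one edge at different times, so the load bound is $O(\ell)$. We ask whether this traffic is inherent.

\para{Our contribution:}
It is inherent at the speed of~\cite{AK}, and it almost disappears when the exploration is slowed down by a constant factor.

\begin{theorem}\label{thm:upper}
For every integer $q\ge1$, there is a deterministic algorithm with messages of $O(q\log n)$ bits and load $O(q\log^2 n)$ that has the following property on every input $(G,M,S)$. For every $r\ge0$, at time $r+\fl{r/q}$ each node knows those of its distances that are at most $r$.
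\end{theorem}

\begin{theorem}\label{thm:lower}
For all integers $\delta\ge0$ and $\ell\ge3000(\delta+1)$, there is a family of inputs with $n=O(\ell^5)$ nodes and a single free node for which the following holds. Every algorithm that solves radius-$\ell$ exploration on these inputs in $\ell+\delta$ rounds with probability at least $2/3$ has load $\Omega\big(\frac{\ell}{(\delta+1)\log n}\big)$. This holds even with shared randomness and unbounded messages.
\end{theorem}

For $q=\fl{\ell/(\delta+1)}+1$, the algorithm reaches radius $\ell$ within $\ell+\delta$ rounds. Its load is then within a factor $O(\log^3 n)$ of the lower bound. We point out two restrictions. The algorithm obeys the \CONGEST{} bandwidth only for constant $q$, and we do not claim that the trade-off is tight when $\ell$ is close to $n$.

The case $q=1$ removes the randomness from the main result of~\cite{AK} without changing its asymptotic running time. It also leads to a deterministic algorithm for computing a maximum matching.

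\begin{theorem}\label{thm:matching}
There is a deterministic \CONGEST{} algorithm that decides whether a matching $M$ is maximum. It takes $O(|M|)$ rounds if the answer is yes, and $O(D+\ell)$ rounds if a shortest augmenting path has length $\ell$. Moreover, a maximum matching can be computed deterministically in $O(\mu\log\mu)$ rounds of the \CONGEST{} model, where $\mu\ge2$ is its size.
\end{theorem}

In the free node clustering, each node works for only one free node. Separate explorations from $k$ free nodes take $O(k\ell)$ rounds with the algorithm of~\cite{AK}. With small load, this product becomes a sum, up to logarithmic factors.

\begin{theorem}\label{thm:many}
There are randomized \CONGEST{} algorithms that solve the following tasks with high probability.
\begin{enumerate}
\item[(a)] Given $k$ free nodes, with $k$ and $\ell$ known, solve radius-$\ell$ exploration for each of them separately in a total of $O(\ell\log n+k\log^2n)$ rounds.
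\item[(b)] In $O(n\log^2n)$ rounds, let each node of an unweighted network learn the lengths of a shortest odd and of a shortest even simple path to every other node.
\end{enumerate}
\end{theorem}

Part (b) is optimal up to a factor $O(\log^3n)$, because computing the diameter takes $\Omega(n/\log n)$ rounds even when it is constant~\cite{FHW}.

\para{Exact distributed matching algorithms:}
Ahmadi, Kuhn, and Oshman~\cite{AKO} compute a maximum matching of a bipartite graph in $O(\mu\log\mu)$ rounds. For general graphs, Kitamura and Izumi~\cite{KI} obtained $\tilde O(\mu^{3/2})$ rounds, and Izumi, Kitamura, and Yamaguchi~\cite{IKY24} improved this to $\tilde O(\mu)$. Both algorithms call the randomized exploration of~\cite{AK}. To our knowledge, the best previous deterministic bound for general graphs is $\tilde O(\mu^2)$, by Ben-Basat, Kawarabayashi, and Schwartzman~\cite{BKS}. A deterministic $(1-\varepsilon)$-approximation in $\tilde O(\varepsilon^{-4})$ rounds is given in~\cite{IKY25}.

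We rely on a structure theorem of~\cite{IKY24,IKY25} for the alternating base trees of~\cite{KI}. It expresses the tenacity of a node, a notion of Micali and Vazirani~\cite{MV}, as a minimum over the edges that leave a subtree. We reprove it in Section~\ref{sec:forest} in the form that we need. The path tracing in Section~\ref{sec:matching} also follows~\cite{IKY24}. There, the structure theorem is applied after the distances have been computed. Our task is to evaluate it while the tree is still growing.

\para{Additional related work:}
Ghaffari and Trygub~\cite{GT} compute weighted single-source distances with polylogarithmic load. They derive an all-pairs algorithm by the random delay method~\cite{LMR,Gha}, and we use that method in the same way. For a fixed tree, finding the cheapest edge that leaves each subtree is a swap edge problem (see, e.g.,~\cite{FPPSW}). Splitting tree paths at a few separator nodes is a classic idea~\cite{AS}, and we find the separators with the node ranking rule of~\cite{IRV,Sch}. Our lower bound hides the relevant input behind random indices, as in round elimination~\cite{MNSW}.

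\para{Mathematical notation:}
All paths are simple. We write $P[u,v]$ for the part of a path $P$ from $u$ to $v$, $\overline P$ for the reverse of $P$, and $\circ$ for concatenation. A node counts as its own ancestor and descendant. Logarithms are to base $2$.

\section{Outline of Our Approach}

The smaller of the two distances of a node is easy to find: it is given by the first token that reaches the node. The edges on which these tokens arrive define a forest $T$. Every other edge has a \emph{tenacity}, which its endpoints learn once they have sent tokens to each other. The larger distance of a node $v$ is determined by the smallest tenacity of a non-forest edge that leaves the subtree of $v$. This number has to be reported to $v$ by a deadline, since the further growth of $T$ depends on it.

\subsection{Reporting Tenacities: The Challenges}

The natural way for a report is upwards from the endpoint below $v$, as for the flows of~\cite{AK}. Consider, however, a long path in $T$ whose nodes all wait for reports about different edges attached to its lower end. All these reports cross the lowest edge of the path. To relieve this edge, a report has to climb the other side of its odd cycle and then descend to $v$. Such a detour takes extra time. Our lower bound turns this example into a proof.

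A second difficulty is to decide whether an edge leaves a subtree at all. This is where~\cite{AK} uses random cancellation. Labels computed on the finished forest would answer the question, but they come too late.

\subsection{Bands and Hubs}

We let the exploration pause for one round after every $q$ steps. A report for a node that lies $g$ levels up then has about $g/q$ spare rounds. We cut $T$ into horizontal \emph{bands} of height $\Theta(g/q)$, once for each of $O(\log n)$ ranges of $g$. The spare rounds suffice to finish and preprocess the band of the receiver, and to make a detour inside it.

In each band we choose \emph{hubs} such that every path has a hub on it, while every node routes towards only $O(\log n)$ hubs. The two endpoints of an edge send its tenacity to the hub on the path between them. Values travel in increasing order, so each node forwards only one value per hub. A node works for $O(q)$ bands of each height, which gives load $O(q\log^2n)$. Reports that travel only $O(q\log n)$ levels are handled separately, by comparing lists of ancestors.

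\section{Alternating Path Exploration}

We first describe the forest and the bands without regard to communication. The distributed algorithm follows in Section~\ref{sec:algorithm}.

\subsection{The Predecessor Forest}\label{sec:forest}

The \emph{level} of a node $v$ is $a(v)=\min\{d_0(v),d_1(v)\}$. We put $b(v)=\max\{d_0(v),d_1(v)\}$ and call $t(v)=a(v)+b(v)$ the \emph{tenacity} of $v$. For an edge $e$, let $\theta_e=1$ if $e\in M$ and $\theta_e=0$ otherwise, and abbreviate $d_{\theta_e}$ to $d_e$. If $e=\{y,z\}$, an $S$-path to $y$ of parity $\theta_e$ either contains $z$ or can be extended by $e$. Hence
\begin{equation}\label{eq:level}
a(z)\le d_e(y)+1 .
\end{equation}
If $z\notin S$ has finite level, the last edge of a shortest $S$-path to $z$ attains equality.

\begin{definition}[Predecessor Forest]
For $z\notin S$ of finite level, the parent $\pa(z)$ is the neighbor $y$ of smallest ID that attains equality in~\eqref{eq:level}. This defines a forest $T$ on the nodes of finite level, whose roots are the sources. The set of descendants of $v$ is denoted by $T_v$.
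\end{definition}

Levels increase strictly from a parent to a child, possibly by more than one.

\begin{definition}[Links]
A link is an edge $e=\{y,z\}$ outside $T$ whose tenacity $t(e)=d_e(y)+d_e(z)+1$ is finite. It covers $v$ if exactly one of $y,z$ is in $T_v$. Let $h(e)=\max\{d_e(y),d_e(z)\}$. The order $\prec$ compares links by $t$, then by $h$, and then by the IDs of the endpoints. If some link covers $v$, the first such link is denoted by $e_v$.
\end{definition}

Note that $t(e)$ is odd. We say that a path \emph{precedes} a link $e$ if each of its edges is in $T$ or is a link $e'\prec e$.

\begin{lemma}\label{lem:witness}
If $b(v)<\infty$, then $v$ is covered by a link $e$ with $t(e)\le t(v)$ and $h(e)<b(v)$.
\end{lemma}
\begin{proof}
Let $P$ be an $S$-path of length $b(v)$ to $v$. It starts at a root other than $v$, and thus outside $T_v$. Let $e=\{z,y\}$, with $y\in T_v$, be the last edge on which $P$ enters $T_v$, and let $i$ be the length of $P[y,v]$. If $e$ were in $T$, then $P$ would end with $\{\pa(v),v\}$ and have the parity of $a(v)$. So $e\notin T$.

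The part of $P$ before $e$ shows that $d_e(z)\le b(v)-i-1$. An $S$-path of length $a(v)$ to $v$ meets $T_v$ only in $v$, because its other nodes have smaller levels. We continue it along $\overline{P[y,v]}$ and obtain an $S$-path to $y$ of length $a(v)+i$ and parity $\theta_e$. Hence $d_e(y)\le a(v)+i$, and $t(e)\le t(v)$.

We already know that $d_e(z)<b(v)$. If $y=v$, then $d_e(y)\le a(v)<b(v)$. Otherwise, \eqref{eq:level} gives $d_e(y)=t(e)-d_e(z)-1\le t(v)-a(y)<b(v)$.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $P$ be an $S$-path that precedes $e_v$. If $P$ ends outside $T_v$, it avoids $T_v$. Otherwise it reaches $v$ after a number of steps that has the parity of $a(v)$, and stays in $T_v$ from then on.
\end{lemma}
\begin{proof}
If $v\in S$, then $P$ has no edge with exactly one endpoint in $T_v$. If $v\notin S$, then $P$ starts outside $T_v$, and the only such edge that it can use is $\{\pa(v),v\}$.
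\end{proof}

A \emph{state} is a pair $(v,\theta)$ with $d_\theta(v)<\infty$. It is the \emph{first} state of $v$ if $d_\theta(v)=a(v)$, and the \emph{second} state otherwise. We define its \emph{canonical path} by
\[
P(v,\theta)=
\begin{cases}
\langle v\rangle & \text{first state, } v\in S,\\
P(\pa(v),1-\theta)\circ\langle \pa(v),v\rangle & \text{first state, } v\notin S,\\
P(z,\theta_e)\circ\langle z,y\rangle\circ\overline{P(y,\theta_e)[v,y]} & \text{second state, } e=e_v=\{y,z\},\ y\in T_v .
\end{cases}
\]

\begin{lemma}[cf.~\cite{IKY24,IKY25}]\label{lem:structure}
The following holds for every link $e$.
\begin{enumerate}
\item[(i)] For each endpoint $y$ of $e$, $P(y,\theta_e)$ is a well-defined $S$-path of length $d_e(y)$ that precedes $e$.
\item[(ii)] If $e=e_v$, then $t(v)=t(e)$ and $h(e)<b(v)$. The canonical path of the second state of $v$ is a well-defined $S$-path of length $b(v)$, and it precedes every link after $e$.
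\end{enumerate}
In particular, $t(v)$ is the smallest tenacity of a link that covers $v$, and is infinite if there is none.
\end{lemma}
\begin{proof}
We use induction along $\prec$. Let $e=\{y,z\}$.

For (i), start at $(y,\theta_e)$, and move from $(u,\theta)$ to $(\pa(u),1-\theta)$ as long as the current state is the first state of a non-root. Each move lowers the distance by exactly one. We stop at the first state of a root or at the second state of an ancestor $x$ of $y$. In the latter case, $b(x)\le d_e(y)\le h(e)$ and $a(x)\le a(y)\le d_e(z)+1$, so $t(x)\le t(e)$. By Lemma~\ref{lem:witness}, $x$ is covered by a link $e'$ with $t(e')\le t(e)$ and $h(e')<h(e)$. Thus $e_x\prec e$, and (ii) applies to $x$. In both cases, the final state has a canonical path of the correct length that precedes $e$. We now append the forest edges down to $y$. The level of each appended node equals the new length of the path, so the node does not occur earlier on it. This proves (i).

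For (ii), let $y\in T_v$. By (i) and Lemma~\ref{lem:cross}, $P(z,\theta_e)$ avoids $T_v$, while $P(y,\theta_e)$ reaches $v$ after $a'\ge a(v)$ steps, with $a'\equiv a(v)\pmod 2$, and then stays in $T_v$. The third line of the definition therefore gives an $S$-path to $v$ of length $t(e)-a'$. Its parity differs from that of $a(v)$, so $b(v)\le t(e)-a'\le t(e)-a(v)$. The link $e'$ of Lemma~\ref{lem:witness} satisfies $t(e)\le t(e')\le t(v)$. Hence all these inequalities are tight, and $h(e)\le h(e')<b(v)$.

The last statement follows from (ii) and Lemma~\ref{lem:witness}.
\end{proof}

For a link $e=\{y,z\}$, we further define $m(e)=t(e)-h(e)=\min\{d_e(y),d_e(z)\}+1$ and $\kappa(e,y)=\max\{d_e(y),d_e(z)+1\}$. Applying~\eqref{eq:level} in both directions gives
\begin{gather}
\max\{a(y),a(z)\}\le \min\{m(e),\,t(e)/2\},\label{eq:m}\\
\max\{a(y),a(z)+1\}\le\kappa(e,y)\le\min\{t(e)-a(y),\,h(e)+1\}.\label{eq:kappa}
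\end{gather}

\subsection{The Band Decomposition}\label{sec:bands}

Let $K$ be the smallest power of two with $K\ge\log n+2$. The \emph{scales} are the numbers $2K,4K,8K,\dots$ that are at most $n$. The \emph{channels} are $0,\dots,K-1$, and we write $\top$ for $K-1$.

\begin{definition}[Bands]
A band is a pair $B=(s,x)$ of a scale $s$ and a multiple $x\ge0$ of $s$. The forest $F_B$ is the part of $T$ induced by the nodes with level in $[x,x+s)$. A node $u$ serves $B$ if $x\le a(u)\le x+21qs$. The anchor of a node is its deepest ancestor in $F_B$, if there is one. A link $e$ uses $B$ if $10qs<m(e)-x\le21qs$.
\end{definition}

A node serves $O(q)$ bands of each scale. By~\eqref{eq:m}, an endpoint of a link that uses $B$ either serves $B$, or has level less than $x$ and thus no anchor.

Fix a band $B$. We give each node $v$ of $F_B$ a rank and a set $U(v)$, from the leaves upwards. Consider the sets $U(c)$ of the children $c$ of $v$ in $F_B$. Then $\rk(v)$ is the smallest nonnegative integer that is in none of these sets and is larger than every integer that is in two of them. The set $U(v)$ consists of $\rk(v)$ and all larger elements of these sets.

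\begin{lemma}[cf.~\cite{IRV,Sch}]\label{lem:rank}
We have $j\in U(v)$ exactly if some downward path in $F_B$ from $v$ ends at a node of rank $j$ and contains no larger rank. A path in $F_B$ between two distinct nodes of equal rank contains a larger rank. All ranks are at most $\log n\le K-2$.
\end{lemma}
\begin{proof}
The first claim follows by induction from the leaves. Suppose that a path between two nodes of rank $j$ contains no larger rank, and let $v$ be its top node. If $v$ is an end of the path, then $\rk(v)\in U(c)$ for a child $c$. Otherwise $j$ is in the sets of two children, although $\rk(v)\le j$. Both contradict the rule.

Let $\Phi(v)=\sum_{j\in U(v)}2^j$. Let $i$ be the largest integer in the sets of two children of $v$, or $-1$ if there is none. All of $i+1,\dots,\rk(v)-1$ occur in the children's sets. So the elements below $\rk(v)$ contribute at least $2^{\rk(v)}-1$ to $\sum_c\Phi(c)$. It follows that $\Phi(v)\le1+\sum_c\Phi(c)$, and hence $2^{\rk(v)}\le\Phi(v)\le n$.
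\end{proof}

A \emph{$j$-piece} is a component of the part of $F_B$ induced by the nodes of rank at most $j$. It contains at most one node of rank $j$, which is its \emph{hub}. The $\top$-pieces are the trees of $F_B$. The \emph{label} $\lab_j(u)$ is the ID of the top node of the $j$-piece that contains the anchor of $u$. It is $\bot$ if $u$ has no anchor or the anchor has rank above $j$.

\begin{definition}[Routes]
Let $e=\{y,z\}$ use $B$. Its channel is the smallest $j<\top$ with $\lab_j(y)=\lab_j(z)\ne\bot$, and is $\top$ if there is no such $j$. A route of $e$ starts at each endpoint that has an anchor. On a channel $j<\top$, it follows $T$ to the hub of the $j$-piece of the anchor. On channel $\top$, it follows $T$ to the top node of the tree of $F_B$ that contains the anchor.
\end{definition}

A route \emph{hits} a node $v$ of $F_B$ if it traverses an edge $\{v,\pa(v)\}$ of $F_B$ in either direction, or if it is on channel $\top$ and ends at $v$.

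\begin{lemma}\label{lem:routes}
The routes are well defined. A link that uses $B$ covers a node $v$ of $F_B$ if and only if one of its routes hits $v$.
\end{lemma}
\begin{proof}
An endpoint of the link is in $T_v$ exactly if it has an anchor in $T_v$. Suppose that the two anchors exist and lie in the same tree of $F_B$. Then the channel is the largest rank on the path between them, so the hub exists and lies on this path. Inside $F_B$, the two routes together traverse exactly this path. It contains $\{v,\pa(v)\}$ if and only if exactly one anchor is in $T_v$. In all other cases the channel is $\top$, and no node of $F_B$ is an ancestor of both endpoints. The routes then hit exactly the ancestors of the anchors in $F_B$.
\end{proof}

Every route first ascends and then descends. Its next step at a node $u$ depends only on $u$, $B$, and the channel $j$. Below $F_B$, it moves to the parent. Inside $F_B$, it stops if $\rk(u)=j$. Otherwise it moves to the child $c$ with $j\in U(c)$ if there is one. If there is none, it moves to the parent, or stops if $u$ has no parent in $F_B$.

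\subsection{Distributed Exploration}\label{sec:algorithm}

Let $\rho(r)=r+\fl{r/q}$ and $\Delta=20qK$. The function $\rho$ is strictly increasing and satisfies $\rho(r+i)\le\rho(r)+2i$ for $i\ge0$. The goal is that every node \emph{settles} a distance $r$ at time $\rho(r)$. A node stores all it receives, and it sends nothing before it has settled its level. We call the following procedure the \emph{banded exploration} (BE) algorithm. Its parts run concurrently, in separate fields of the messages.

\para{Tokens and settling:}
The sources settle level $0$ at time $0$. A node that settles a distance $r$ sends a token with value $r$ in round $\rho(r)+1$ over all its edges $e$ with $\theta_e\equiv r\pmod 2$. If $r$ is its level, it also announces its level and its parent to all neighbors in this round. The two procedures below deliver numbers called \emph{reports}. At time $\rho(r)$, for $r\ge1$, a node $v$ acts as follows.
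\begin{itemize}
\item If $v$ has no level yet and holds a token with value $r-1$, it settles $a(v)=r$. Its parent is the sender of smallest ID among the senders of such tokens.
\item If $v$ has settled $a(v)<r$ but not $b(v)$, and holds the report $a(v)+r$, it settles $b(v)=r$.
\end{itemize}

\para{Near reports:}
Let $\anc(u,x)$ be the ID of the ancestor of $u$ with level $x$, or $\bot$ if there is none. For $0\le g\le\min\{\Delta,a(u)\}$, node $u$ sends $\anc(u,a(u)-g)$ to all neighbors in round $\rho(a(u))+1+\fl{g/q}$.

A \emph{signal} is a pair $(x,t)$. Its time at a node $u$ is
\[
\tau_u(x,t)=\rho(t-x)-(a(u)-x)=t-a(u)+\fl{(t-x)/q}.
\]
For every link $e=\{y,z\}$ and every $x\ge0$ with $m(e)-\Delta\le x\le a(y)$, the endpoint $y$ creates the signal $(x,t(e))$ at time $\tau_y(x,t(e))$, provided that $\anc(y,x)\notin\{\bot,\anc(z,x)\}$. A node of level $x$ that holds $(x,t)$ takes $t$ as a report. A node $u$ of larger level sends the signal to its parent in round $\tau_u(x,t)+1$, unless it has sent a signal with the same $x$ before. Equal signals are merged. Only the offset $a(u)-x$ is transmitted. As with the flows of~\cite{AK}, the receiver infers $t$ from the round number.

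\para{Far reports:}
For a scale $s$ and a channel $j$, let $\Sigma(s,j)$ be the set of integers congruent to $s/2+j$ modulo $s$. These sets are pairwise disjoint: an element determines $j$ as its residue modulo $K$, and after subtracting $j$, it determines $s/2$ as the largest power of two that divides it. The following steps are performed for every band $B=(s,x)$ and every channel $j$.
\begin{enumerate}
\item \emph{Ranks} (once per band). Let $N_0$ be the smallest element of $\Sigma(s,0)$ with $N_0\ge\rho(x+s)+x+s$. A node $v$ of $F_B$ sends $U(v)$ to its parent in $F_B$ in round $N_0-a(v)$.
\item \emph{Labels.} A node $u$ that serves $B$ sends $\lab_j(u)$ to all neighbors in the first round $R>\rho(a(u))+4s$ with $R-a(u)\in\Sigma(s,j)$.
\item \emph{Values.} For every link $e$ that uses $B$ with channel $j$, the value $t=t(e)$ is sent along the routes of $e$. Let $N(t)$ be the largest element of $\Sigma(s,j)$ that is at most $\rho(t-x)+x-4s$. Let $N'(t)$ be the smallest element of $\Sigma(s,j)$ that is larger than $N(t)-2x$. At a node $u$, the value $t$ is \emph{due} in round $N(t)-a(u)$ if the next step ascends, and in round $N'(t)+a(u)$ if it descends. For each pair $(B,j)$, a node sends only once: in the first round in which it has a value due, it sends the smallest such value.
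\end{enumerate}
A node $v$ of $F_B$ takes as a report every value for $B$ that crosses an edge $\{v,\pa(v)\}$ of $F_B$. The top node of a tree of $F_B$ takes as a report every value for $(B,\top)$ that it creates or receives.

\section{The Analysis of the BE Algorithm}

We first consider the \emph{guided} execution. In it, the settling rules are replaced by an oracle that tells a node each of its finite distances $r$ at time $\rho(r)$. All other rules are unchanged.

\begin{lemma}\label{lem:delivery}
In the guided execution, every node has the information that a rule requires when the rule applies. Every report to a node $v$ is the tenacity of a link that covers $v$. If $b(v)<\infty$, then $v$ holds the report $t(v)$ at time $\rho(b(v))$, before the oracle speaks at that time.
\end{lemma}

In the guided execution, the tokens produce the forest $T$. An endpoint $y$ of a link $e=\{y,z\}$ has received the token and the announcement of $z$ by time $\rho(d_e(z))+1$. So by time $\rho(\kappa(e,y))$, it knows that $e$ is a link, and it knows $t(e)$, $m(e)$, and $a(z)$. We now treat the two kinds of reports in turn.

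\subsection{Near Reports}

\begin{lemma}\label{lem:near}
Lemma~\ref{lem:delivery} holds for the near reports, with its last claim restricted to nodes $v$ with $m(e_v)-a(v)\le\Delta$.
\end{lemma}
\begin{proof}
Each ancestor entry that $u$ sends is its own ID, or is $\bot$ for a level between those of $u$ and its parent, or was sent by the parent in an earlier round.

Consider the creation of a signal $(x,t)$ at $y$ for a link $e=\{y,z\}$, and let $\tau=\tau_y(x,t)$. By~\eqref{eq:kappa}, $\kappa(e,y)\le t-a(y)\le t-x$, so $\tau\ge\rho(\kappa(e,y))$. For $u\in\{y,z\}$ with $x\le a(u)$, inequality~\eqref{eq:m} gives $a(u)-x\le\Delta$ and
\[
\rho(a(u))+\fl{(a(u)-x)/q}\le a(u)+\fl{(2a(u)-x)/q}\le a(u)+\fl{(t-x)/q}.
\]
By~\eqref{eq:kappa}, the right side is at most $\tau$ for $u=y$ and at most $\tau-1$ for $u=z$. Hence $y$ knows $\anc(y,x)$ and $\anc(z,x)$ at time $\tau$. Its test succeeds exactly if it has an ancestor $v$ of level $x$ and $e$ covers $v$. All near reports are therefore valid. Since $\tau_u(x,t)+1\le\tau_{\pa(u)}(x,t)$, a signal that is sent reaches the parent in time.

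Now let $m(e_v)-a(v)\le\Delta$. The endpoint of $e_v$ in $T_v$ creates the signal $(a(v),t(v))$. By Lemma~\ref{lem:structure}, every signal $(a(v),t)$ in $T_v$ has $t\ge t(v)$. As $\tau_u(x,t)$ increases strictly with $t$, no node drops our signal. It is at $v$ by time $\tau_v(a(v),t(v))=\rho(b(v))$. If $v$ creates it itself, it does not need the oracle at that time, because $h(e_v)<b(v)$.
\end{proof}

\subsection{Far Reports}

\begin{lemma}\label{lem:far}
Lemma~\ref{lem:delivery} holds for the far reports, with its last claim restricted to nodes $v$ with $m(e_v)-a(v)>\Delta$.
\end{lemma}
\begin{proof}
Fix a band $B=(s,x)$. All nodes of $F_B$ have announced their parents by time $\rho(x+s)$. Step 1 starts after this time, and children send before their parents. It ends by time $N_0-x\le\rho(x+s)+2s\le\rho(x)+4s$. From then on, every node can determine the next step of any route of $B$.

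A node can compute its label from its rank and from the level and the label of its parent. In step 2, $R-a(u)$ is the first element of $\Sigma(s,j)$ above $\fl{a(u)/q}+4s$. This is nondecreasing in $a(u)$, so a parent that serves $B$ sends strictly before its child. Moreover, $u$ sends after time $\rho(x)+4s$ and no later than round $\rho(a(u))+5s$.

Let $e=\{y,z\}$ use $B$, let $y$ have an anchor, and put $t=t(e)$ and $\kappa=\kappa(e,y)$. By~\eqref{eq:kappa}, $y$ knows the channel of $e$ at time $\rho(\kappa)+5s$. Also by~\eqref{eq:kappa}, we have $t-a(y)\ge\kappa$ and $t-x=h(e)+m(e)-x\ge\kappa+10qs$. Therefore
\[
N(t)-a(y)>\rho(t-x)+x-5s-a(y)=t-a(y)+\fl{(t-x)/q}-5s\ge\rho(\kappa)+5s .
\]
The ascending steps of the route are due in strictly increasing rounds between $N(t)-a(y)$ and $N(t)-x$. The descending steps lie in $F_B$. They are due in strictly increasing rounds after $N(t)-x$ and before $N(t)-x+2s$. So the value starts in time, and unless it is dropped, it completes its route by time
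\begin{equation}\label{eq:deadline}
N(t)-x+2s\le\rho(t-x)-2s\le\rho(t-x-s).
\end{equation}
By Lemma~\ref{lem:routes}, all far reports are valid.

Now let $g=m(e_v)-a(v)>\Delta$. Since $20qK<g\le n$, there is a scale $s$ with $10qs<g\le20qs$. Let $B=(s,x)$ be the band of this scale that contains $v$. Then $g\le m(e_v)-x<g+s$, so $e_v$ uses $B$, say with channel $j$. One of its routes hits $v$.

Let $u$ be a node that has to forward the value on this route, up to and including the step that hits $v$. Any route for $(B,j)$ through $u$ continues in the same way, and so it also hits $v$. By Lemmas~\ref{lem:routes} and~\ref{lem:structure}, every value for $(B,j)$ at $u$ is thus at least $t(v)$. Since $N$ and $N'$ are nondecreasing, no such value is due earlier than $t(v)$. By induction along the route, each of these nodes sends $t(v)$. By~\eqref{eq:deadline}, $v$ has this report by time $\rho(t(v)-x-s)<\rho(b(v))$.
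\end{proof}

Lemmas~\ref{lem:near} and~\ref{lem:far} together prove Lemma~\ref{lem:delivery}.

\subsection{Correctness, Message Size, and Load}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show by induction on $r$ that the settling rules agree with the oracle at time $\rho(r)$. This is clear for $r=0$. If it holds for all smaller values, the real and the guided execution send the same messages up to round $\rho(r)$. By~\eqref{eq:level} and the remark after it, the first rule applies exactly to the nodes of level $r$. Consider a node with $a(v)<r\le b(v)$. If it holds the report $a(v)+r$, then $b(v)\le r$ by Lemmas~\ref{lem:delivery} and~\ref{lem:structure}. Conversely, if $b(v)=r$, it holds this report by Lemma~\ref{lem:delivery}. This completes the induction.

Tokens and announcements take $O(1)$ words per edge. A node sends at most $\Delta+1$ ancestor entries to a neighbor, at most $q$ of them per round. It sends at most one signal for each offset in $\{1,\dots,\Delta\}$. We encode the offsets of one round as a list or as a vector of $\Delta$ bits, whichever is shorter. The near reports thus need $O(q\log n)$ bits per message and have load $O(q\log n)$.

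In each step of the far reports, a node $u$ sends in round $R$ for a pair $(s,j)$ only if $R+a(u)$ or $R-a(u)$ is in $\Sigma(s,j)$. These sets are disjoint, so at most two pairs are active at $u$ in a round. For each pair, $u$ sends $O(1)$ words per edge for each of the $O(q)$ bands of that scale that it serves, counted over the whole execution. (A set $U(v)$ takes $K$ bits.) There are $O(\log^2n)$ pairs. Hence messages have $O(q)$ words, and the load is $O(q\log^2n)$.
\end{proof}

\section{The Lower Bound}

In this section we prove Theorem~\ref{thm:lower}. We arrange that $p=\Theta(\ell/(\delta+1))$ nodes on one path each need a different bit from its lower end. The network has to contain other routes between the bits and these nodes. We make them useless by hiding which bits matter until it is too late.

\subsection{The Construction}

Let $\gamma=2\delta+2$, $p=\fl{\ell/(15\gamma)}\ge100$, $L=p\gamma$, and $N=p^3$. Write $[N]=\{1,\dots,N\}$. For $i\in[p]$, let
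\[
\Lambda_i=14L-2i\qquad\text{and}\qquad r_i=\Lambda_i+L-i\gamma+2 .
\]
Then $\Lambda_i\ge13L$ and $0<r_i\le r_i+\delta<15L\le\ell$. An input is given by an index $J\in[N]$, indices $\pi_1,\dots,\pi_p\in[N]$, and bits $X_{j,i,g}$ for $j,g\in[N]$ and $i\in[p]$.

The nodes in the first three items below have a \emph{depth}. An edge between depths $k$ and $k+1$ is matched exactly if $k$ is odd.
\begin{itemize}
\item \emph{Stems.} For $0\le j\le N$, there is a path $u_{j,0},\dots,u_{j,L}$, where $u_{j,k}$ has depth $k$. Let $y_j=u_{j,L}$. For $j\ne J$, a leaf of depth $-1$ is attached to $u_{j,0}$.
\item \emph{Ropes.} For $i\in[p]$ and $g\in[N]$, rope $(i,g)$ is a path with one node at each depth from $\Lambda_i-4L+1$ to $\Lambda_i$. Its deepest node is $z_{i,g}$.
\item \emph{Branches.} For $i\in[p]$, there is an edge $\{c_i,c_i'\}$ whose ends have depths $\Lambda_i-4L-1$ and $\Lambda_i-4L$. Node $c_i'$ is joined to the top of rope $(i,\pi_i)$. For every stem $j$, branch $(j,i)$ joins $u_{j,(i-1)\gamma}$ to $c_i$, with one new node at each depth in between.
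\item \emph{Cross edges.} For $j\in[N]$, the unmatched edge $\{y_j,z_{i,g}\}$ is present if $X_{j,i,g}=1$. For $j=0$, all these edges are present, which makes the graph connected.
\item \emph{Tails.} An alternating path with $2\ell$ new nodes is attached to each $w_{j,i}=u_{j,i\gamma-1}$, starting with an unmatched edge. Its node at distance $\ell-r_i$ from $w_{j,i}$ is the \emph{observer} $o_{j,i}$.
\end{itemize}
IDs are fixed by position. All inputs have the same number $n=O(Np\ell)=O(\ell^5)$ of nodes. The only free node is $u_{J,0}$, and it is the source. Let $\beta_i=X_{J,i,\pi_i}$.

\begin{lemma}\label{lem:observer}
The observer $o_{J,i}$ has a distance of at most $\ell$ if and only if $\beta_i=1$.
\end{lemma}
\begin{proof}
An $S$-path to the observer has to reach $w=w_{J,i}$ over its matched edge, that is, from below. Ignore the tails, which are dead ends. At even depths, the matched edge leads up, and the unmatched edges lead down or are cross edges. At odd depths, the matched edge leads down and the unmatched edges lead up. So an $S$-path descends until it takes a cross edge, and then it only ascends.

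The descent has to avoid $w$. It therefore follows a branch $(J,i')$ with $i'\le i$ and ends at $z_{i',\pi_{i'}}$. An ascent from $y_j$ stays on stem $j$, so the cross edge has to lead to $y_J$. Such a path exists exactly if $\beta_{i'}=1$. It reaches $w$ after $\Lambda_{i'}+1+L-(i\gamma-1)=r_i+2(i-i')$ steps, and the observer after $\ell+2(i-i')$ steps.
\end{proof}

\subsection{What the Observers Can Learn}

Choose $J$, $\pi$, and $X$ uniformly and independently. Fix the random bits of the algorithm so that it is correct with probability at least $2/3$ over this choice. Let $W$ consist of all nodes $y_j$ and $z_{i,g}$. Only these nodes initially know anything about $X$. We consider the following transcripts, which include the round numbers.
\begin{itemize}
\item $A$ consists of all messages that $y_J$ sends up its stem.
\item $\Pi$ consists of the messages that all nodes $z_{i,g}$ send up their ropes in the first $L$ rounds.
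\item $Z_i$ consists of the messages that $z_{i,\pi_i}$ sends up its rope in the first $3L$ rounds.
\end{itemize}

\begin{lemma}\label{lem:cone}
The transcript $\Pi$ is a function of $X$, and $Z_i$ is a function of $(X,J,\pi_i)$. The output of $o_{J,i}$ is a function of $(J,\pi,\Pi,A,Z_{i+1},\dots,Z_p)$.
\end{lemma}
\begin{proof}
A message sent in round $R$ depends only on the initial states within distance $R-1$ of the sender. The index $J$ affects only nodes of depth at most $0$, which are at distance at least $L$ from $W$. The indices $\pi$ affect only nodes of depth in $[9L,10L)$, which are at distance more than $3L$ from $W$. This proves the first sentence.

The initial states outside $W$ are determined by $(J,\pi)$. Apart from these, the output of $o_{J,i}$ depends only on messages that leave $W$. Suppose that such a message is received in round $R$ by a node at distance $d$ from $w=w_{J,i}$ in $G-W$. It can affect the output only if $R+d\le r_i+\delta<15L$. Recall that $w$ has depth at most $L-1$. There are the following cases.
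\begin{itemize}
\item Messages sent up stem $J$ belong to $A$.
\item From any other stem, a path to $w$ in $G-W$ passes a node $c_{i'}$, which has depth at least $9L-1$. So $d\ge16L$, and the message has no effect.
\item A rope $(i',g)$ with $g\ne\pi_{i'}$ is not connected to $w$ in $G-W$.
\item On a rope $(i',\pi_{i'})$ with $i'>i$, we have $d\ge12L$. So only rounds $R\le3L$ matter, and these messages belong to $Z_{i'}$.
\item On a rope $(i',\pi_{i'})$ with $i'\le i$, a path to $w$ has to climb a whole branch, up to depth $(i'-1)\gamma\le(i-1)\gamma$. Hence
\[
d\ge\big(\Lambda_i-1-(i-1)\gamma\big)+(\gamma-1)=r_i-L+4\delta .
\]
So only rounds $R\le L$ matter, and these messages belong to $\Pi$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the algorithm have load $\lambda$. It runs for $O(n)$ rounds, so the transcript of an edge can be encoded with $C=O(\lambda\log n)$ bits. We show that $C\ge p/20$, which proves the theorem. We may assume $C\le p$. Let $\Ent$ and $\Inf$ denote entropy and mutual information. Put $Y_i=(\beta_i,Z_i)$ and $X_{j,i}=(X_{j,i,g})_{g\in[N]}$.

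The transcript $\Pi$ has at most $pNC$ bits, and $J$ is independent of $(X,\Pi)$. By subadditivity,
\[
\Ent(X_{J,i}\mid J,\Pi)=\frac1N\sum_{j\in[N]}\Ent(X_{j,i}\mid\Pi)\ge\frac{N^2-pNC}{N}=N-pC .
\]
The indices $\pi_{>i}$ are independent of $(X,J)$, and $Y_{>i}$ has at most $p(C+1)$ bits. Hence
\[
\Ent(X_{J,i}\mid J,\Pi,\pi_{>i},Y_{>i})\ge N-3p^2 .
\]
By Lemma~\ref{lem:cone}, all variables in this expression are functions of $(X,J,\pi_{>i})$. They are thus jointly independent of $\pi_1,\dots,\pi_i$. Using subadditivity again, we get
\[
\Ent(\beta_i\mid J,\pi,\Pi,Y_{>i})=\frac1N\sum_{g\in[N]}\Ent(X_{J,i,g}\mid J,\Pi,\pi_{>i},Y_{>i})\ge1-\frac3p .
\]
On the other hand, by Lemmas~\ref{lem:observer} and~\ref{lem:cone}, $\beta_i$ can be predicted from $(J,\pi,\Pi,Y_{>i},A)$ with error at most $1/3$. Fano's inequality gives $\Ent(\beta_i\mid J,\pi,\Pi,Y_{>i},A)<0.92$. By the chain rule,
\[
C\ge\Inf(A;Y_1,\dots,Y_p\mid J,\pi,\Pi)\ge\sum_{i=1}^p\Inf(A;\beta_i\mid J,\pi,\Pi,Y_{>i})\ge0.08p-3\ge\frac p{20}.\qedhere
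\]
\end{proof}

\section{Applications in the CONGEST Model}

Throughout this section, we run the BE algorithm with $q=1$.

\subsection{Deterministic Maximum Matching}\label{sec:matching}

Let $S$ be the set of all free nodes. For $f\in S$, the number $t(f)=b(f)$ is the length of a shortest augmenting path that ends at $f$. Node $f$ learns it at time $2b(f)$. The next lemma constructs such paths with the recursion of~\cite{IKY24}.

\begin{lemma}\label{lem:augment}
There is a deterministic $O(\ell)$-round \CONGEST{} algorithm that marks a set of node-disjoint augmenting paths. The set is nonempty if there is an augmenting path of length at most $\ell$.
\end{lemma}
\begin{proof}
We run the BE algorithm for $2\ell+1$ rounds. This determines $T$ up to level $\ell$ and all links of tenacity at most $\ell$. In $O(\ell)$ further rounds, each node of level at most $\ell$ learns its ancestors and their levels, and tells them to its neighbors. We then pipeline one convergecast for each level $x\le\ell$. In it, a node $u$ of level above $x$ passes up the first link of tenacity at most $\ell$ that has an endpoint in $T_u$ and covers the ancestor of $u$ of level $x$. Afterwards, each $v$ with $t(v)\le\ell$ knows $e_v$, and there are pointers from $v$ to the endpoint of $e_v$ in $T_v$.

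Each root $f$ with $t(f)\le\ell$ announces $e_f$ in its tree. A link $e=\{y,z\}$ is \emph{selected} if the roots of both $y$ and $z$ announce it. If there is an augmenting path of length at most $\ell$, the first link between two different trees is selected. By Lemmas~\ref{lem:structure} and~\ref{lem:cross}, the paths $P(y,\theta_e)$ and $P(z,\theta_e)$ stay in their trees. Together with $e$, they form an augmenting path. Each tree meets at most one selected link, so these augmenting paths are disjoint.

It remains to mark them. A \emph{task} $(u;v,\theta)$ consists of a state $(v,\theta)$ and an ancestor $u$ of $v$ such that $t(u)\le\ell$ and $P(v,\theta)$ precedes $e_u$. It is held by $v$, and it asks to mark $P(v,\theta)[u,v]$. Its \emph{size} is $d_\theta(v)-a(u)$. For the analysis, it also has a \emph{territory}, which is a connected part of $T$ with top node $u$ that contains this subpath. An endpoint $y$ of a selected link $e$, with root $f$, starts with the task $(f;y,\theta_e)$ and territory $T_f$.

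If $v=u$, the task is finished. Otherwise, if $(v,\theta)$ is a first state, $v$ marks its parent edge and hands $(u;\pa(v),1-\theta)$ to its parent. This takes one round and lowers the size by one.

If $(v,\theta)$ is a second state, let $e=e_v=\{y,z\}$ with $y\in T_v$. This link lies on $P(v,\theta)$, so $e\prec e_u$. Hence $t(v)\le\ell$ and $z\in T_u$. Node $v$ sends a message down to $y$ and across $e$, which marks $e$ and starts the tasks $(v;y,\theta_e)$ and $(u;z,\theta_e)$. Their territories are the parts of the old territory inside and outside $T_v$. These are valid tasks by Lemmas~\ref{lem:structure} and~\ref{lem:cross}. Their sizes $\sigma_y=d_e(y)-a(v)$ and $\sigma_z=d_e(z)-a(u)$ satisfy $\sigma_y+\sigma_z+1=b(v)-a(u)$, which is the old size. The message takes at most $a(y)-a(v)+1$ rounds. By~\eqref{eq:level} and $a(u)<a(v)$, this is at most $\min\{\sigma_y,\sigma_z\}+1$.

Tasks that run at the same time have disjoint territories, so they do not compete for edges. By induction, the number of rounds for a task is at most its size. The initial sizes are at most $\ell$.
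\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
We elect a leader, build a BFS tree, and count $|M|$, deterministically and in $O(D)$ rounds~\cite{Pel}. We then run the BE algorithm from all free nodes. A free node that settles its second distance informs everybody over the BFS tree. This rejects $M$ in $O(D+\ell)$ rounds. Augmenting paths have length at most $2|M|+1$, so the nodes can accept if no rejection has arrived after $4|M|+O(D)$ rounds. In this case $D\le2|M|$, because a path of length $D$ contains a matching of size at least $D/2$.

A matching of size $\mu-k$, with $k\ge1$, has an augmenting path of length less than $2\mu/k$~\cite{HK}. Given a guess $\hat\mu$, we apply Lemma~\ref{lem:augment} with $\ell=\lceil2\hat\mu/k\rceil$ for $k=\hat\mu,\dots,1$, and augment each time. If $\hat\mu\ge\mu$, then by induction the matching has size more than $\mu-k$ after step $k$. We try $\hat\mu=2,4,8,\dots$ and verify the matching after each guess in $O(\mu)$ rounds. The total number of rounds is $O(\mu\log\mu)$.
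\end{proof}

\subsection{Many Explorations at Once}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
For (a), we may assume $\ell\le n$. Each of the $k$ free nodes $f$ starts its own execution with $S=\{f\}$. It draws a uniform delay $\xi_f\in\{1,\dots,\lceil k\log n\rceil\}$, and round $\tau\le2\ell$ of its execution is simulated in phase $\xi_f+\tau$. Every message carries $f$ and $\xi_f$. Nodes are silent in an execution until they are reached, so they do not need these values in advance.

Each execution is deterministic and uses a given edge in $O(\log^2n)$ rounds. It therefore uses this edge in a given phase with probability $O(\log n/k)$, independently of the other executions. By a Chernoff bound and a union bound, with high probability every edge carries $O(\log n)$ messages in every phase. We allot $O(\log n)$ rounds to each of the $O(\ell+k\log n)$ phases.

For (b), we use a reduction due to Edmonds (see~\cite{LP}). For a node $f$, take two copies of $G$, with nodes $v^0$ and $v^1$, and delete $f^1$. For all $v\ne f$, add the matched edge $\{v^0,v^1\}$. The only free node is $f^0$. An alternating path from $f^0$ changes the copy after every edge of $G$, and in doing so uses both copies of the node that it has reached. So the alternating paths of length $2i$ from $f^0$ to $v^\theta$ correspond to the simple paths of length $i\equiv\theta\pmod 2$ from $f$ to $v$ in $G$. Each node can construct its part of this graph from the ID of $f$, and each edge of $G$ simulates at most two edges. We schedule these $n$ explorations, each of radius $2n$, as in (a).
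\end{proof}

\end{document}
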